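# Infinite Switch Tempering with a Freezing Front: Polynomial-Time Sampling across a First-Order Phase Transition in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** First-order phase transitions are the classical obstruction to simulated tempering. We show that for the Potts model on the $d$-dimensional torus the obstruction disappears when the temperature is allowed to vary in space. We add to the usual ladder a family of ensembles in which a cold region grows, one bond at a time, inside an infinitely hot lattice, and we run single-spin dynamics in the infinite switch limit. For every $d\ge2$, every number of colours $q\ge2$ and every sufficiently low final temperature, tempering along this front has polynomial mixing time from an arbitrary initial state. For large $q$, tempering on the combined ladder, started from independent spins, equilibrates all temperatures in polynomial time, including the point where the ordered and disordered phases coexist. The temperature weights can be learned in polynomial time without knowing the transition point. In dimension three and higher, the best previous bound for a single-update dynamics at coexistence was quasi-polynomial and required a prepared mixture of the phases.

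## 1. Introduction

Local sampling algorithms slow down when the target distribution has several phases. Simulated tempering (ST) [1] addresses this by moving the system along a ladder of distributions that ends in an easy one. If the rungs of the ladder have dimensionless potentials $U_i$ and weights $\omega_i$, then switching between them infinitely fast amounts to sampling the averaged potential
$$\bar U=-\log\sum_i\omega_ie^{-U_i}.\tag{1}$$
Building on [3, 4], Martinsson, Lu, Leimkuhler and Vanden-Eijnden [2] advocated this infinite switch simulated tempering (ISST), with reciprocal partition functions as weights.

They also identified its main limitation. At a first-order transition the entropy is not concave, and the energies between the two phases remain suppressed. For short-range interactions the suppression is exponential in the area of an interface [5]. Flattening the energy histogram by other means leaves further barriers, associated with the shape of droplets [6]. It is therefore natural to ask whether any choice of temperatures can carry a local dynamics across such a transition in polynomial time.

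Rigorous results on tempering through phase transitions have mostly concerned mean-field models. Tempering is fast for the Curie–Weiss model [7, 9] and exponentially slow for the mean-field Potts model [8]. In the latter case it can be repaired by putting the explicit entropy function into the ladder [8, 10].

For the lattice Potts model with many colours, both single-spin and Swendsen–Wang dynamics need time exponential in $L^{d-1}$ at the transition, where $L$ is the side of the torus [11]. Polynomial algorithms exist, but they are built on cluster expansions [12, 13]. The closest dynamical result is due to Gheissari and Sinclair [14]. They start the random-cluster dynamics from a correctly weighted mixture of the two phases. For $d\ge3$ and $N=L^d$ sites they obtain the time $N^{O((\log N)^{d-2})}$, both for sampling and for learning the weights of the phases.

Here we enlarge the ladder by imitating the growth of a crystal from a seed. Every new rung is the original model with a position-dependent temperature. No order parameter, external field or cluster move enters the algorithm. Specifically:

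- We prove that ISST along a freezing front has a polynomial relaxation time in every dimension (Theorem 1). This includes the low-temperature Ising model in three dimensions. The key estimate is one-sided: no metastable state can gain appreciable weight as the front advances.
- For large $q$, we prove that adding the front to the standard ladder yields samples at every temperature in polynomial time, with the correct proportions of the coexisting phases (Theorem 2).
- We show that suitable weights can be learned from ISST trajectories in polynomial time (Theorem 3).

To our knowledge these are the first polynomial bounds for single-spin tempering through a phase transition of a short-range model in dimension three or higher.

Several ingredients have precedents. Graphs are grown edge by edge in the randomness recycler [15], and inhomogeneous driving has been used to avoid first-order transitions in mean-field quantum annealing [16]. The importance of how the weight of a mode changes along the ladder is known from [9]. Moves on small clusters are compared with single-spin updates in [17, 18]. Disagreement arguments for low-temperature random-cluster dynamics appear in [19], and weak Poincaré inequalities for annealing in [20]. Other borrowed tools are credited where they are used.

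Section 2 defines the method and states the results. Section 3 treats the front and Section 4 treats phase coexistence. Section 5 explains how to learn the weights, and Section 6 contains concluding remarks.

## 2. Foundations of Tempering with a Freezing Front

### 2.1. The Model and the Ladder

Let $\mathbb T=\{0,\dots,L-1\}^d$ with periodic boundary conditions, where $d\ge2$. It has $N=L^d$ sites and $M=dN$ edges. Each site carries a spin $\sigma_x\in\mathbb Z_q$. For an edge $e=xy$ let $h_e=\mathbf 1\{\sigma_x\ne\sigma_y\}$. The Potts distribution is
$$\pi_\beta(\sigma)=Z(\beta)^{-1}e^{-\beta V(\sigma)},\qquad V=\sum_eh_e .$$
We fix a largest reciprocal temperature
$$\beta_{\max}\ge\log q+b_d,\tag{2}$$
where the constant $b_d\ge1$ is chosen in Section 3.2. The letter $C$ denotes constants that depend only on $d,q,\beta_{\max}$, and $C_d$ denotes constants that depend only on $d$. We assume throughout that $L$ is large in terms of these parameters.

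The $L^{d-1}$ edges joining $x_i=L-1$ to $x_i=0$ form the $i$-th *seam*. We list all edges as $e_1,\dots,e_M$ in two stages.

1. *Growth.* Set the seams aside and start from the box $\{0\}$. Add one layer to the box in direction $1$, then in direction $2$, and so on cyclically, until the box is all of $\mathbb T$. Within a layer, add the sites in lexicographic order. For each new site, list first the edge joining it to the box, and then the edges joining it to earlier sites of the layer.
2. *Seams.* List the seams one after another, each in lexicographic order.

The *front rungs* have potentials
$$U_k=\beta_{\max}\sum_{l\le k}h_{e_l},\qquad k=0,\dots,M .$$
The *uniform rungs* have potentials $\beta_jV$, where
$$\beta_j=j\beta_{\max}/J,\qquad j=0,\dots,J,\qquad J=\lceil\beta_{\max}M\rceil .$$
The two families have the same endpoints, which we identify, so the *full ladder* is a cycle. Rung $0$ consists of independent uniform spins.

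Since $0\le V\le M$,
$$\pi_\beta\le \mathrm e\,\pi_{\beta'}\quad\text{whenever }|\beta-\beta'|\le1/M.\tag{3}$$
Thus the grid represents the continuous temperature range of [2] up to a bounded factor.

### 2.2. Infinite Switch Limit and Main Results

Let $\mu_i$ and $Z_i$ be the Gibbs distribution and partition function of rung $i$. For a set of rungs with positive weights, the potential (1) defines the mixture
$$\bar\mu=\sum_iw_i\mu_i,\qquad w_i=\frac{\omega_iZ_i}{\sum_l\omega_lZ_l}.$$
We put $\Lambda=1/\min_iw_i$. If the $\omega_i$ are within a constant factor of $1/Z_i$, then $\Lambda\le CM$.

By ISST we mean the heat-bath dynamics for $\bar\mu$: each spin is resampled at rate one from its conditional distribution. One update takes $O(M)$ arithmetic operations.

**Theorem 1.** *Let $d\ge2$ and $q\ge2$, and assume (2). The relaxation time of ISST on the front rungs is at most $\Lambda L^C$. From any initial configuration, its law is within $\varepsilon$ of $\bar\mu$ in total variation at all times $t\ge\Lambda L^C\log(2/\varepsilon)$.*

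**Theorem 2.** *For every $d\ge2$ there is $q_d$ such that the following holds if $q\ge q_d$, $L$ is even and (2) is satisfied. Start ISST on the full ladder from independent uniform spins. For $e^{-L/40}\le\varepsilon\le1$, its law is within $\varepsilon$ of $\bar\mu$ in total variation at all times*
$$t\ge\Lambda\,(L/\varepsilon)^C.$$

**Theorem 3.** *In the setting of either theorem, the procedure of Section 5 uses ISST runs of total expected length at most $L^C$. With probability at least $1-e^{-M}$, it returns numbers $\hat Z_i\in[Z_i/8,\,2Z_i]$ for all rungs. The weights $\omega_i=1/\hat Z_i$ then give $\Lambda\le CM$.*

Canonical samples are recovered by reweighting. Let
$$p_i(\sigma)=\omega_ie^{-U_i(\sigma)+\bar U(\sigma)}$$
be the conditional probability of rung $i$. Given $\beta\in[\beta_j,\beta_{j+1}]$, let $i$ be the rung with potential $\beta_jV$, and accept a sample of $\bar\mu$ with probability $p_i(\sigma)e^{-(\beta-\beta_j)V(\sigma)}$. An accepted sample has law $\pi_\beta$, and the acceptance rate is $w_iZ(\beta)/Z_i\ge1/(\mathrm e\Lambda)$. Comparing this rate with $\bar\mu(p_0)=w_0$ determines $Z(\beta)$, because $Z_0=q^N$.

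Theorems 2 and 3 therefore give samples and partition functions to any inverse polynomial accuracy, in polynomial time, uniformly in $\beta\in[0,\beta_{\max}]$.

### 2.3. Dirichlet Forms and Bond Variables

For a distribution $\mu$ and a set of sites $S$, let $f_S$ be the conditional expectation of $f$ under $\mu$ given the spins outside $S$. The heat-bath Dirichlet form is
$$\mathcal E_\mu(f)=\sum_x\|f-f_{\{x\}}\|^2_{L^2(\mu)}=\sum_x\min_u\mu[(f-u)^2],$$
where the minimum is over functions $u$ that do not depend on $\sigma_x$. The second expression is increasing, homogeneous and concave in $\mu$. Writing $\mathcal E_i$ and $\bar{\mathcal E}$ for the forms of $\mu_i$ and $\bar\mu$, we obtain
$$\bar{\mathcal E}(f)\ge\sum_iw_i\mathcal E_i(f)\ge\Lambda^{-1}\sum_i\mathcal E_i(f).\tag{4}$$
We also use $\mathcal E_\mu(|f-c|)\le\mathcal E_\mu(f)$ for constants $c$, and the Efron–Stein inequality $\operatorname{Var}_{\mu_0}f\le\mathcal E_0(f)$.

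A *line* is a row of $L$ sites parallel to a coordinate axis. The next lemma is the usual cutwidth estimate [21].

**Lemma 4.** *Let $\mu$ be a Potts distribution on $\mathbb T$ with edge couplings in $[0,\beta_{\max}]$. If at most $\ell$ lines meet $S$, then*
$$\|f-f_S\|_{L^2(\mu)}\le2e^{2\beta_{\max}\ell}\sqrt{N\mathcal E_\mu(f)}.$$

*Proof.* Let $\sigma\sim\mu$, and let $\sigma'$ be a conditionally independent copy given the spins outside $S$. List $S$ lexicographically as $x_1,x_2,\dots$. Let $\xi^j$ be $\sigma$ with the spins at $x_1,\dots,x_j$ replaced by those of $\sigma'$.

Exchanging these spins between $\sigma$ and $\sigma'$ changes the total energy of the pair only through edges from $\{x_1,\dots,x_j\}$ to the rest of $S$. Each line contains at most two such edges. Hence the law of $\xi^j$ is at most $e^{4\beta_{\max}\ell}\mu$.

The function $f_{\{x_j\}}$ takes the same value at $\xi^{j-1}$ and $\xi^j$, so
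$$\|f(\xi^j)-f(\xi^{j-1})\|_2\le2e^{2\beta_{\max}\ell}\|f-f_{\{x_j\}}\|_{L^2(\mu)}.$$
Sum over $j$, apply Cauchy–Schwarz, and use $\|f-f_S\|_{L^2(\mu)}\le\|f(\sigma)-f(\sigma')\|_2$. ∎

A box of side $\log L$ is met by about $(\log L)^{d-1}$ lines, so resampling boxes would give only quasi-polynomial bounds when $d\ge3$. We will instead use sets whose *surface area* is logarithmic.

The proofs use the Edwards–Sokal representation [22]. Suppose a set of edges has coupling $\beta$ and all other edges have coupling zero. Put $v=e^\beta-1$. Each coupled edge is declared open ($\eta_e=1$) or closed ($\eta_e=0$), and
$$\mathbb P(\sigma,\eta)\propto v^{\sum_e\eta_e}\,\mathbf 1\{\text{every open edge joins equal spins}\}.\tag{5}$$
The spin marginal is the Potts distribution. The bond marginal is the random-cluster measure, with weight $v^{\sum_e\eta_e}q^{\#\text{clusters}}$. It is stochastically increasing in $\beta$. Given the other bonds, an edge is open with probability
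$$p=\frac v{v+1}\qquad\text{or}\qquad p'=\frac v{v+q},$$
according as its endpoints are or are not connected without it.

## 3. Mixing along the Front

In this section $\beta=\beta_{\max}$ and $m=\lceil3\log M\rceil$. Let $G_k$ be the connected graph formed by $e_1,\dots,e_k$. Let $\mathbb P_k$ be the corresponding measure (5), and let $\|\cdot\|_k$ be the norm of $L^2(\mu_k)$. We call $k$ *exceptional* if $e_k$ is among the first $m$ edges of a seam. There are $dm$ exceptional indices.

### 3.1. Geometry of Minimal Cuts

A *minimal cut* is a minimal set of edges whose removal disconnects $G_k$. Its removal leaves two components, called its sides. We call it *small* if it has at most $m$ edges. Two edges are *neighbours* if they lie on a common unit square, and connectedness of edge sets refers to this relation.

**Lemma 5.** *Let $k$ be non-exceptional and let $\Gamma$ be a minimal cut of $G_k$.*

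*(a) If a connected component of $\Gamma$ has at most $m$ edges, then it is all of $\Gamma$.*

*(b) If $\Gamma$ is small, then one of its sides, denoted $S(\Gamma)$, is met by at most $C_dm$ lines.*

*Proof.* (a) We use the cycle space modulo two, as in [23]. By construction, each listed edge attaches a new site, completes a unit square, or begins a seam. The cycles of $G_k$ are therefore generated by its unit squares and one straight loop for each seam that has been begun.

Any straight loop of $G_k$ through that seam may serve as the generator. Indeed, the listed part of the seam is connected, and neighbouring loops differ by a band of squares.

Let $\Gamma'$ be a component of $\Gamma$ with at most $m$ edges. It meets each unit square of $G_k$ in an even number of edges, because $\Gamma$ does. Each begun seam carries more than $m$ disjoint straight loops, and one of them avoids $\Gamma'$. Hence $\Gamma'$ meets every cycle evenly, so it is the edge boundary of a set of vertices. Minimality gives $\Gamma'=\Gamma$.

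(b) The vertices of $G_k$ form a complete box $Q$, with side lengths in $\{n,n+1\}$, together with part of one further layer. Let $S$ be a side with $|S\cap Q|\le|Q|/2$.

Join each ordered pair of sites of $Q$ by the path that corrects the coordinates one at a time. An edge lies on at most $(n+1)|Q|$ of these paths. Every path from $S\cap Q$ to $Q\setminus S$ crosses $\Gamma$, so
$$|S\cap Q|\le2m(n+1)\le4mn .$$
A line meeting $S\cap Q$ either contains an edge of $\Gamma$ or contains at least $n$ sites of $S\cap Q$. There are thus at most $(4d+1)m$ such lines.

Each site of $S\setminus Q$ is attached to $Q$ by an edge, and these edges lie on distinct lines. Such an edge belongs to $\Gamma$, or else its line meets $S\cap Q$. Hence $|S\setminus Q|\le(4d+2)m$, and (b) follows. ∎

By (a), small cuts are connected sets in a graph of bounded degree. So at most $C_d^{\,m}$ of them contain a given edge.

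### 3.2. A One-Sided Comparison

We introduce an auxiliary chain on pairs $(\sigma,\eta)$, which is used only in the proof. To update an edge $e=xy$ of $G_k$, draw a uniform variable $u\in[0,1]$ and apply one of two rules.

1. Suppose some small cut $\Gamma\ni e$ has all edges of $\Gamma\setminus\{e\}$ closed. Take the first such cut in a fixed order. If $u\le p'$, add a constant to all spins of $S(\Gamma)$ so that $\sigma_x=\sigma_y$, and open $e$. Otherwise add an independent uniform constant to these spins, and close $e$.
2. If there is no such cut, leave the spins unchanged. Open $e$ if $\sigma_x=\sigma_y$ and $u\le p$, and close it otherwise.

The choice of rule and of cut depends only on the bonds other than $e$. Rule 1 resamples among $q$ states of relative weight $1$ and one state of relative weight $v$. Rule 2 resamples $\eta_e$ given everything else. The update therefore preserves $\mathbb P_k$.

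A *sweep* updates $e_1,\dots,e_k$ in order. This chain need not reach equilibrium quickly, since it may retain large domain walls. The next lemma shows that such walls can only close additional bonds, up to a small error.

**Lemma 6.** *Let $k$ be non-exceptional and let $\alpha=\mathbb P_k(\eta_{e_k}=0)$. From any initial state, the edge $e_k$ is closed after $m+1$ sweeps with probability at least $\alpha\,(1-\frac1{2M})$.*

*Proof.* Run a second bond configuration $\zeta$ with the same uniform variables, started independently from the random-cluster measure. When $e$ is updated, open it in $\zeta$ if $u\le p'$, or if $u\le p$ and its endpoints are connected in $\zeta$ without $e$. Close it otherwise. This is the random-cluster heat-bath rule, so $\zeta$ remains stationary.

Label the updates by $(e,s)$, where $s$ is the number of the sweep. Call an update *defective* if its uniform variable exceeds $p'$. Updates are defective independently, with probability
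$$1-p'\le qe^{-\beta}\le e^{-b_d}.$$
Declare $(e,s)$ and $(e',s')$ adjacent if $e,e'$ are equal or neighbours and $|s-s'|\le1$. Let $\mathcal A$ be the event that every connected set of defective updates has at most $m$ elements. Counting connected sets of size $m+1$ gives
$$\Pr(\mathcal A^c)\le(m+1)M\,(C_de^{-b_d})^{m+1}.$$
Choose $b_d$ so that $C_de^{-b_d}\le \mathrm e^{-1}$. Since $\alpha\ge1-p=e^{-\beta}$, we get $\Pr(\mathcal A^c)\le\alpha/(2M)$ for large $L$.

Call an update of $e$ *wrong* if it produces $\eta_e=1$ and $\zeta_e=0$. Suppose that $\mathcal A$ holds and that $(e,s)$ is wrong, with $s\ge2$. Then $p'<u\le p$. It follows that the auxiliary chain used rule 2, and that the endpoints of $e$ are not connected in $\zeta$ without $e$.

There is consequently a minimal cut $\Gamma\ni e$ all of whose edges are now closed in $\zeta$. The latest update of each of these edges is defective and belongs to sweep $s-1$ or $s$. On $\mathcal A$, the component of $\Gamma$ containing $e$ therefore has at most $m$ edges. By Lemma 5(a), $\Gamma$ is small and connected.

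Rule 1 was not used, so some $e'\in\Gamma\setminus\{e\}$ is open in $\eta$. The latest update of $e'$ was therefore wrong. It occurred strictly before $(e,s)$, and it lies in the same connected set of defective updates.

Repeating this argument leads to an update in sweep $1$. A wrong update in sweep $m+1$ would thus lie in a connected defective set that meets all $m+1$ sweeps, which contradicts $\mathcal A$. Hence $\eta\le\zeta$ at the end whenever $\mathcal A$ holds. Since $\zeta_{e_k}=0$ with probability $\alpha$, the lemma follows. ∎

### 3.3. The Relaxation Time

**Proposition 7.** *For every function $f$ of the spins and every $0\le k\le M$,*
$$\|f-\mu_0(f)\|_k^2\le L^C\sum_{l=0}^k\mathcal E_l(f).$$

*Proof.* Let $k\ge1$ be non-exceptional. Start the auxiliary chain from $(\sigma,\eta)\sim\mathbb P_k$, and let $(\sigma^*,\eta^*)$ be its state after $m+1$ sweeps.

An update of $e$ changes spins only within a set $S(\Gamma)$, for some small cut $\Gamma\ni e$. It leaves $f_{S(\Gamma)}$ unchanged. By stationarity, the change of $f$ in one update has $L^2$ norm at most
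$$2\sum_{\Gamma\ni e\ \text{small}}\|f-f_{S(\Gamma)}\|_k\le e^{Cm}\sqrt{N\mathcal E_k(f)},$$
where we used Lemmas 4 and 5. There are at most $(m+1)M$ updates, so
$$\|f(\sigma^*)-f(\sigma)\|_2\le L^C\sqrt{\mathcal E_k(f)}.\tag{6}$$

Conditioning $\mathbb P_k$ on $\eta_{e_k}=0$ gives $\mathbb P_{k-1}$. Let $I=\mathbf 1\{\eta^*_{e_k}=0\}$. Using (6), and then Lemma 6 conditionally on the initial state, we find
$$\begin{aligned}
\sqrt\alpha\,\|f\|_{k-1}=\|f(\sigma^*)I\|_2&\ge\|f(\sigma)I\|_2-L^C\sqrt{\mathcal E_k(f)}\\
&\ge\sqrt{\alpha\big(1-\tfrac1{2M}\big)}\,\|f\|_k-L^C\sqrt{\mathcal E_k(f)}.
\end{aligned}$$
Since $\alpha\ge e^{-\beta}$, this gives
$$\|f\|_k\le\Big(1+\frac1M\Big)\|f\|_{k-1}+L^C\sqrt{\mathcal E_k(f)}.$$

For exceptional $k$ we use $\mu_k\le e^\beta\mu_{k-1}$, which gives $\|f\|_k\le e^{\beta/2}\|f\|_{k-1}$. The product of all the multiplicative factors is at most $e^{1+\beta dm/2}\le L^C$. Iterating,
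$$\|f\|_k\le L^C\Big(\|f\|_0+\sum_{l=1}^k\sqrt{\mathcal E_l(f)}\Big).$$
Apply this to $f-\mu_0(f)$, and use the Efron–Stein and Cauchy–Schwarz inequalities. ∎

*Proof of Theorem 1.* By Proposition 7 and (4),
$$\operatorname{Var}_{\bar\mu}f\le\sum_kw_k\|f-\mu_0(f)\|_k^2\le\Lambda L^C\bar{\mathcal E}(f).$$
This bounds the relaxation time $t_{\rm rel}$. The total variation distance at time $t$ is at most $e^{-t/t_{\rm rel}}(\min\bar\mu)^{-1/2}$, and $\min\bar\mu\ge q^{-N}e^{-\beta M}$. The second assertion follows. ∎

## 4. Equilibration at Phase Coexistence

A uniform rung $\beta_j$ can be reached from rung $0$ along two routes:

- *Route 0* cools the system uniformly through $\beta_1,\dots,\beta_j$.
- *Route 1* runs through the whole front and then heats the system uniformly from $\beta_{\max}$ to $\beta_j$.

We show that route 0 carries the disordered phase and route 1 carries the ordered phases. In this section $L$ is even, and $\mathbb P_\beta$ denotes (5) with coupling $\beta>0$ on all edges.

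### 4.1. A Peierls Estimate at All Temperatures

A unit cube has *type 1* if all its edges are open, and *type 0* if all are closed. Otherwise it is *mixed*. The following lemma is a version of the estimate of Kotecký and Shlosman [24].

**Lemma 8.** *For every $\beta>0$ and every set $K$ of unit cubes,*
$$\mathbb P_\beta(\text{all cubes of }K\text{ are mixed})\le\kappa^{|K|},\qquad\kappa=2^{d2^{d-1}}q^{-1/(d2^{d+1})}.$$

*Proof.* Given the spins and bonds in two opposite lattice hyperplanes, the two halves of the torus are independent and have mirror-image laws. Hence $\mathbb P_\beta$ is reflection positive.

The chessboard estimate [25] now states the following. The probability that distinct cubes display prescribed bond patterns $b_1,\dots,b_n$ is at most $\prod_i\mathbb P_\beta(\eta=\eta^{b_i})^{1/N}$. Here $\eta^b$ is the configuration obtained by reflecting $b$ to all cubes.

Let $b$ be mixed. In $\eta^b$, let $\theta$ be the fraction of open edges and $\iota$ the fraction of isolated sites. Every open edge extends to a fully open line, so there are at most $(\iota+1/L)N$ clusters.

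Some vertex of $b$ is incident to both an open and a closed edge. Its copies make up a fraction $2^{-d}$ of the sites. Each of them is non-isolated and has at least a fraction $1/d$ of its edges closed. Therefore $1-\theta\ge\iota+1/(d2^d)$.

The random-cluster partition function is at least $\max(q^N,v^M)\ge q^{(1-\theta)N}v^{\theta M}$. Hence, for large $L$,
$$\mathbb P_\beta(\eta=\eta^b)^{1/N}\le q^{\iota+1/L-(1-\theta)}\le q^{-1/(d2^{d+1})}.$$
Summing over the patterns proves the lemma. ∎

Fix an integer $r$ with $20\log M\le r\le L/10$, and put $\delta=Ne^{-r}$. Two cubes *touch* if they share a vertex. A *contour* is a component, under touching, of the set of mixed cubes. A configuration is *regular* if every contour has at most $r$ cubes. For a pair of configurations we define contours and regularity in the same way, using the cubes that are mixed in at least one of the two.

For two independent samples of $\mathbb P_\beta$, Lemma 8 bounds by $(2\kappa)^{|K|}$ the probability that every cube of $K$ is mixed in at least one sample. There are at most $NC_d^{\,r+1}$ connected sets of $r+1$ cubes. We choose $q_d$ so large that, for all $q\ge q_d$ and all $\beta$,
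$$(\mathbb P_\beta\otimes\mathbb P_\beta)(\text{the pair is not regular})\le\delta.\tag{7}$$
The same bound then holds for a single configuration.

We recall the standard geometry of a regular configuration or pair, lifted periodically to $\mathbb Z^d$. The *hull* of a contour $K$ is the complement of the unbounded face-connected component of $K^c$. Its *shell* consists of the cubes outside the hull that touch the hull, or equivalently touch $K$. The shell is face-connected by Kesten's boundary lemma; see [23].

Distinct maximal hulls do not touch. The cubes outside all hulls form the *sea*, which contains the shells of the maximal hulls. The sea is face-connected, since a path can detour along these shells.

Cubes of types 0 and 1 cannot share a face, so the sea has a single type in each configuration. For $a\in\{0,1\}$, let $\mathcal G_a$ be the event that a configuration is regular and its sea has type $a$. Put $\rho_a(\beta)=\mathbb P_\beta(\mathcal G_a)$.

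Let $\mathcal O$ be the increasing event that the lift contains an infinite face-connected set of cubes of type 1. On regular configurations, $\mathcal G_1$ coincides with $\mathcal O$. Thus
$$0\le\mathbb P_\beta(\mathcal O)-\rho_1(\beta)\le\delta,\qquad0\le\mathbb P_\beta(\mathcal O^c)-\rho_0(\beta)\le\delta.\tag{8}$$
In particular, $\rho_1$ increases and $\rho_0$ decreases with $\beta$, up to an error $\delta$.

### 4.2. Response to the Temperature within a Phase

Let $\nu_\beta^a=\mathbb P_\beta(\,\cdot\mid\mathcal G_a)$. We estimate covariances by exchanging parts of two independent samples, a device used by van den Berg [26].

**Lemma 9.** *For $0<\beta\le\beta_{\max}$, every edge $e$ and every function $F$ of the spins,*
$$\rho_a(\beta)^2\,\big|\operatorname{Cov}_{\nu_\beta^a}(F,\eta_e)\big|\le e^{Cr}\sqrt{\mathcal E_{\pi_\beta}(F)}+\delta\|F\|_\infty .$$

*Proof.* Let $(\sigma,\eta)$ and $(\sigma',\eta')$ be independent samples of $\mathbb P_\beta$. The left side is the absolute value of
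$$\mathbb E\big[F(\sigma)(\eta_e-\eta'_e)\,;\ \text{both samples lie in }\mathcal G_a\big].$$
By (7), restricting to regular pairs changes this by at most $\delta\|F\|_\infty$. The sea of such a pair lies inside both individual seas, so it has type $a$ in both samples.

If $e$ belongs to a cube of this sea, then $\eta_e=\eta'_e$. Otherwise all cubes containing $e$ lie in one maximal hull $H$ of the pair. Let $\mathcal A_H$ be the event that the pair is regular, that its sea has type $a$ in both samples, and that this hull is $H$. Let $S$ be the set of vertices of the cubes of $H$.

On $\mathcal A_H$, exchange the two bond configurations on all edges of the cubes of $H$. Replace the spins at each $x\in S$ by
$$\tilde\sigma_x=\sigma'_x-c'+c,\qquad\tilde\sigma'_x=\sigma_x-c+c'.$$
If $a=0$, we take $c=c'=0$. If $a=1$, the shell is monochromatic in each sample, and $c,c'$ are its two colours.

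The new states satisfy the constraint in (5). This is clear on the edges of $H$. Any other edge incident to $S$ belongs to a shell cube. If $a=0$, that edge is closed. If $a=1$, the spins at its endpoints are unchanged.

The exchange preserves the total number of open edges. It swaps the bond patterns of the cubes in $H$ and leaves those of all other cubes unchanged. It therefore preserves the contours of the pair and the type of the sea, and it is a measure-preserving involution of $\mathcal A_H$.

This involution reverses the sign of $\eta_e-\eta'_e$ and leaves $F_S(\sigma)$ unchanged, where $F_S$ is defined with respect to $\pi_\beta$. Consequently
$$\big|\mathbb E[F(\sigma)(\eta_e-\eta'_e);\mathcal A_H]\big|=\big|\mathbb E[(F-F_S)(\sigma)(\eta_e-\eta'_e);\mathcal A_H]\big|\le\|F-F_S\|_{L^2(\pi_\beta)}.$$

The last cube of $H$ in any row belongs to the contour of $H$. Every line meeting $S$ thus meets a vertex of that contour, so there are at most $d2^dr$ such lines. There are at most $NC_d^{\,r}$ possible hulls. Apply Lemma 4 and sum over $H$, using $N\le e^r$. ∎

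### 4.3. Transport along the Two Routes

For $1\le j\le J$, let $\mathcal D_j^a(f)$ be the sum of $\mathcal E_i(f)$ over the rungs of route $a$, from rung $0$ to $\beta_j$ inclusive.

**Proposition 10.** *Let $F=|f-\mu_0(f)|$. Then*
$$\mathbb E_{\beta_j}[F;\mathcal G_a]\le e^{Cr}\sqrt{\mathcal D_j^a(f)}+e^{-r/3}\|F\|_\infty .$$

*Proof.* Put $\rho=\rho_a(\beta_j)$. If $\rho<2\sqrt\delta$, the last term already bounds the left side. So assume $\rho\ge2\sqrt\delta$.

Let $\beta^\circ=\beta_1$ if $a=0$, and $\beta^\circ=\beta_{\max}$ if $a=1$. For $\beta$ between $\beta^\circ$ and $\beta_j$, the bounds (8) and (3) give
$$\rho_a(\beta)\ge\rho-\delta\ge\rho/2,\qquad\mathcal E_{\pi_\beta}(F)\le \mathrm e\,\mathcal D_j^a(f).$$

The event $\mathcal G_a$ does not depend on $\beta$. Differentiating (5), we obtain
$$\frac{d}{d\beta}\nu_\beta^a(F)=\frac1{1-e^{-\beta}}\sum_e\operatorname{Cov}_{\nu_\beta^a}(F,\eta_e).$$
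The prefactor is at most $3M$, because $\beta\ge\beta_1\ge1/(2M)$. Integrate from $\beta^\circ$ to $\beta_j$, multiply by $\rho$, and apply Lemma 9. Since $\rho/\rho_a(\beta)^2\le2\delta^{-1/2}$, this yields
$$\mathbb E_{\beta_j}[F;\mathcal G_a]\le2\pi_{\beta^\circ}(F)+6\beta_{\max}M^2\Big(\delta^{-1/2}e^{Cr}\sqrt{\mathcal D_j^a(f)}+\delta^{1/2}\|F\|_\infty\Big).$$
As $r\ge20\log M$, the coefficient of $\|F\|_\infty$ is at most $e^{-r/3}$ for large $L$.

It remains to bound $\pi_{\beta^\circ}(F)$. If $a=0$, then $\pi_{\beta_1}(F)\le \mathrm e\,\mu_0(F)\le \mathrm e\sqrt{\mathcal E_0(f)}$. If $a=1$, Proposition 7 gives $\pi_{\beta_{\max}}(F)\le L^C\sqrt{\mathcal D_j^1(f)}$. Powers of $L$ and $\delta^{-1}$ are absorbed in $e^{Cr}$. ∎

*Proof of Theorem 2.* Let $P_t$ be the semigroup of ISST on the full ladder. For a set $A$ of configurations, put $f=P_t\mathbf 1_A$ and $F=|f-\mu_0(f)|$. Then $0\le F\le1$, and $\bar{\mathcal E}(f)\le1/t$ by the spectral theorem.

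For a uniform rung, split the expectation of $F$ among $\mathcal G_0$, $\mathcal G_1$ and the irregular configurations. Proposition 10, (7) and (4) give
$$\mu_i(F)\le e^{Cr}\sqrt{\Lambda/t}+3e^{-r/3}.$$
By Proposition 7, the same bound holds for the front rungs. Averaging over all rungs,
$$|\mu_0P_t(A)-\bar\mu(A)|=|\mu_0(f)-\bar\mu(f)|\le\bar\mu(F)\le e^{Cr}\sqrt{\Lambda/t}+3e^{-r/3}.$$
Take $r=\lceil\max\{20\log M,\,3\log(6/\varepsilon)\}\rceil$, which is at most $L/10$ in the stated range of $\varepsilon$. The right side is at most $\varepsilon$ once $t\ge\Lambda(L/\varepsilon)^C$. ∎

## 5. Adaptive Learning of the Weights

As in [2], we estimate partition functions from averages of the conditional probabilities $p_i$. We proceed one rung at a time along each route, continuing through all the uniform temperatures. In the setting of Theorem 1, only the front is used.

Start from $\hat Z_0=q^N$. Let $t=L^{C'}\ge M^8$, where $C'$ is a sufficiently large constant. To add the next rung $i$ of a route:

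1. Give the earlier rungs $l$ of this route the weights $1/\hat Z_l$. Give rung $i$ the weight of its predecessor.
2. Make $M^7$ independent ISST runs on these rungs. Start each from $\mu_0$ and stop it at an independent exponential time of mean $t$. Let $\hat o_0$ and $\hat o_i$ be the averages of $p_0$ and $p_i$ over the final states.
3. If $\min(\hat o_0,\hat o_i)<M^{-2}$, abandon the route. Otherwise set $\hat Z_i=\hat o_i/(\omega_i\hat o_0)$.

At the end, each rung receives the larger of its available estimates. We show that a route which has overshot the transition cannot substantially overestimate $Z_i$. This is why the transition point need not be known.

*Proof of Theorem 3.* Let $o_0,o_i$ be the expectations of $\hat o_0,\hat o_i$ given the current weights. By Hoeffding's inequality, all empirical averages are within $M^{-3}$ of their expectations with probability at least $1-e^{-M}$. Assume that this event occurs.

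At a given stage, let $\mathcal L$ be the generator, and let $g$ be the density of the final state with respect to $\bar\mu$. Then
$$g-t\mathcal Lg=d\mu_0/d\bar\mu,\qquad0\le g\le1/w_0,\qquad o_l=w_l\mu_l(g).\tag{9}$$
Put $c=\mu_0(g)$. Pairing the first equation with $g$ gives $\bar\mu(g^2)+t\bar{\mathcal E}(g)=c$. Hence $c\ge1$ and $\bar{\mathcal E}(g)\le c/t$.

*Upper bound.* Pair the same equation with $u=(g-c)_+$. Since $\bar{\mathcal E}(g,u)\ge0$,
$$c\,\bar\mu(u)\le\bar\mu(gu)\le\mu_0(u)\le\sqrt{\mathcal E_0(g)}\le\sqrt{c/(tw_0)}.$$
Now $o_0=w_0c$ and $w_i/w_0=\omega_iZ_i$. Therefore, however inaccurate the earlier estimates may be,
$$o_i\le w_ic+\bar\mu(u)\le\omega_iZ_i\,o_0+(to_0)^{-1/2}.$$
If the route is not abandoned, then $\hat o_0,\hat o_i\ge M^{-2}$ and the last term is at most $2M^{-3}$. It follows that $\hat Z_i\le2Z_i$.

*Lower bound.* Call a rung *favourable* for route $a$ in either of two cases: it is a front rung on route 1, or it is a uniform rung and $\rho_a\ge1/3$ at every $\beta_j>0$ of the route up to and including it. We prove by induction that $\hat Z_i\ge Z_i/8$ at favourable rungs.

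The earlier estimates lie in $[Z_l/8,2Z_l]$, and consecutive partition functions differ by a factor of at most $e^{\beta_{\max}}$. Hence $\Lambda\le CM$ at this stage. By (4) and (9),
$$\sum_l\mathcal E_l(g)\le\Lambda^2/t,\qquad\|g-c\|_\infty\le\Lambda .$$
At a uniform rung, apply Proposition 10 to $g$ with $r=\lceil20\log M\rceil$. For $C'$ large enough,
$$\mu_i(g)\ge c\rho_a-\mathbb E\big[|g-c|;\mathcal G_a\big]\ge\frac c3-\frac1{12}\ge\frac c4 .$$
At a front rung, Proposition 7 gives the same conclusion.

Thus $o_0,o_i\ge1/(4\Lambda)$, so the route is not abandoned. Moreover $o_i\ge\omega_iZ_io_0/4$, which gives $\hat Z_i\ge Z_i/8$.

Finally, every uniform rung $\beta_j>0$ is favourable for at least one route. By (8) and monotonicity, route 0 works if $\mathbb P_{\beta_j}(\mathcal O)\le1/2$, and route 1 works otherwise. There are $O(M)$ stages, so the total expected length of the runs is $O(M^8t)$. ∎

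## 6. Concluding Remarks

For the Potts model, the failure of tempering at a first-order transition comes from requiring the temperature to be uniform in space. A freezing front connects infinite temperature to the ordered phases without a bottleneck. Once the ladder is closed into a cycle, each phase reaches the coexistence point from the side on which it is stable. The infinite switch limit combines both routes into the single potential (1), and the dynamics itself finds the relative weights of the phases.

The results have limitations. The polynomial exponents depend on $d$, $q$ and $\beta_{\max}$, and we have not tried to make them small. Theorem 2 requires large $q$ and a start from independent spins. It does not bound the worst-case mixing time on the full ladder, because we do not control exponentially rare states containing large interfaces between order and disorder. Finally, Lemma 6 relies on ferromagnetism. A corresponding one-sided estimate for interacting particles would be the main step towards a similar result for crystallization in molecular dynamics.
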